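\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\smartparagraph}[1]{\medskip\noindent{\bf #1}\ }

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{Stale Synchronous FedAvg: A One-Lemma Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated learning systems waste less work when the server accepts late updates. Abdelmoniem, Sahu, Canini and Fahmy support this design with a non-convex convergence theorem, which they reach through the error-feedback framework and four lemmas. We give a short proof that uses one elementary lemma, and we determine the exact scope of the theorem. Their bound holds with an absolute constant once the number of rounds is large, and for all parameters if the server may scale the averaged update. With plain averaging it is false as a bound uniform in the number $n$ of participants: the best constant has order $n^{1/6}$. Our proof gives the bound wherever it is true and non-trivial.
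\end{abstract}

\section{Introduction}

In federated learning (FL), participants train a shared model on their own devices and a server averages their updates~\cite{fedavg}. Slow participants miss the end of the round, and discarding their updates wastes their work. The REFL system of Abdelmoniem et al.~\cite{refl} therefore applies late updates in later rounds. Its main theoretical result~\cite[Theorem~1]{refl}, which we call the \emph{REFL bound}, says that a bounded delay does not change the leading term of the convergence rate.

The usual route to such a result estimates the squared drift of each iterate, restricts the step-size so that the drift can be absorbed, and then tunes the step-size under these restrictions. We instead treat the whole run as one vector in a Hilbert space. Staleness and local steps both become sums of shifts of the gradient sequence, and the resulting inequality holds for every step-size.

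One reading of the REFL bound cannot be proved. With plain averaging, the hidden constant cannot be independent of both the number of participants and the number of rounds. We prove this too, and show that our argument loses only a constant factor wherever the bound does hold.

This paper contributes the following:
\begin{enumerate}
\item A self-contained convergence proof with one lemma, an explicit step-size and explicit constants (Theorem~\ref{thm:main}).
\item The REFL bound as a consequence: for large $T$, for all $T$ with a constant depending only on $n$, and for all parameters with a server step-size (Corollary~\ref{cor:refl}).
\item A one-dimensional example showing that these qualifications are needed (Proposition~\ref{prop:lower}). The convergence proof does not use it.
\end{enumerate}

\section{Background}

We first fix the algorithm and the assumptions, and then recall the bound and the existing proofs.

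\subsection{Stale Synchronous FedAvg}

As in the analysis of~\cite{refl}, all participants sample from one distribution and so share an objective $f:\R^d\to\R$. There are $T$ rounds, $n$ participants per round and $K$ local steps, and updates arrive $\tau\ge1$ rounds late. For $0\le t<T$, $0\le k<K$ and $1\le i\le n$, the algorithm computes
\begin{equation}\label{eq:alg}
y^i_{t,0}=x_t,\qquad
y^i_{t,k+1}=y^i_{t,k}-\gamma g^i_{t,k},\qquad
\Delta_t=-\frac{\gamma}{n}\sum_{i,k}g^i_{t,k},\qquad
x_{t+1}=x_t+\eta\Delta_{t-\tau}.
\end{equation}
Here $g^i_{t,k}=\nabla f(y^i_{t,k})+\xi^i_{t,k}$, and $\Delta_t=0$ for $t<0$. The server step-size $\eta=1$ gives plain averaging, the case analyzed in~\cite{refl}.\footnote{The pseudo-code in~\cite{refl} prints a second factor $\gamma$ in the place of $\eta$, but the recurrence in its Lemma~1 has $\eta=1$. Our inequality~\eqref{eq:master} holds for all $\gamma,\eta>0$.} Keeping $\eta$ free costs nothing in the proof.

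We number the $N=nKT$ gradients by $s=(tK+k)n+i-1$ and write $y_s,g_s,\xi_s$. Let $\mathcal F_s$ be the history before $g_s$ is sampled. It determines $g_0,\dots,g_{s-1}$ and hence $y_s$.

\smartparagraph{Assumptions:} these are the assumptions of~\cite{refl}, in the standard form of the framework~\cite{ef} on which that paper builds. We explain in \S\ref{sec:discussion} why they must be read this way.

\begin{assumption}[Smoothness]\label{as:smooth}
The gradient of $f$ is $L$-Lipschitz. In particular,
$f(y)\le f(x)+\ip{\nabla f(x),y-x}+\frac L2\norm{y-x}^2$ for all $x,y$.
\end{assumption}

\begin{assumption}[Global minimum]\label{as:min}
The function $f$ has a minimum value $f^\star$.
\end{assumption}

\begin{assumption}[$(M,\sigma^2)$-bounded noise]\label{as:noise}
For every $s$, $\E[\xi_s\mid\mathcal F_s]=0$ and
$\E[\norm{\xi_s}^2\mid\mathcal F_s]\le M\norm{\nabla f(y_s)}^2+\sigma^2$, where $M\ge0$ and $\sigma>0$.
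\end{assumption}

Put $F=f(x_0)-f^\star$. We take $F>0$, since otherwise $x_0$ is already optimal. The quantity to be bounded is
\[
G=\frac1{nKT}\sum_{t,i,k}\E\norm{\nabla f(y^i_{t,k})}^2 .
\]
Since $\nabla f$ grows at most linearly, induction on $s$ shows that all iterates and gradients have finite second moments. In particular, $G<\infty$.

\subsection{Existing Analyses}

The REFL bound states that $G=\cO(P)$ for a suitable constant step-size, where
\begin{equation}\label{eq:refl}
P=\sigma\sqrt{\frac{LF}{nKT}}+\frac{LFH}{KT},\qquad
H=\max\Bigl\{\sqrt{\tau K(n\tau K+M)},\;K+\frac Mn\Bigr\}.
\end{equation}
In~\cite{refl} the factor $F$ of the second term is left inside the $\cO$. The derivation there follows Stich and Karimireddy~\cite{ef}. It introduces an update sequence, an error sequence and a virtual sequence. Four lemmas then give a recurrence, a second-moment bound for one round, a drift bound and a combined descent bound. A choice of step-size completes the argument.

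The simplest related analyses known to us treat the gradients one at a time. Stich, Mohtashami and Jaggi~\cite{critical} do so with the proof of~\cite{ef}, and Tyurin and Sivtsov~\cite{birch} do so with computation trees. Both give a gradient the same weight in every iterate that contains it. In~\eqref{eq:alg} with $\eta=1$, a gradient has weight $\gamma$ locally and $\gamma/n$ at the server. Fradin, Richt\'arik and Tyurin~\cite{fradin} extend the tree framework to larger local steps, for $M=0$.

\section{The Case for Summing First}

All of these analyses compare the point $y$ at which a gradient is computed with a point $z$ at which descent is measured. In the error-feedback argument, the error $\ip{\nabla f(y)-\nabla f(z),\nabla f(y)}$ is split into squares at every step. The squared drift must then be expanded, summed over overlapping windows and absorbed into the descent term. Each absorption puts an upper limit on $\gamma$, and the final tuning has to respect all of these limits.

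\smartparagraph{Opportunity.}
The theorem concerns only an average over the run. If we average first, the total error is a single inner product, and the Cauchy--Schwarz inequality bounds it by the \emph{norm} of the drift. This norm is linear in the step-sizes and obeys the triangle inequality, so no estimate for an individual iterate is needed.

\section{Convergence Analysis}\label{sec:analysis}

\subsection{Convergence Result}

\begin{theorem}\label{thm:main}
Fix $\eta>0$, write $\kappa=K-1$ and $\delta=4LF/(KT)$, and let $\eps=\eps_1+\eps_2+\eps_3$, where
\[
\eps_1=\sigma\sqrt{\frac{\delta}{n}},\qquad
\eps_2=\delta\Bigl(2(\tau+1)K+\frac Mn+\frac{\kappa+\sqrt{\kappa M}}{\eta}\Bigr),\qquad
\eps_3=\Bigl(\frac{\delta\sigma\sqrt\kappa}{\eta}\Bigr)^{2/3}.
\]
Under Assumptions~\ref{as:smooth}--\ref{as:noise}, algorithm~\eqref{eq:alg} with $\gamma=\delta/(2\eta L\eps)$ satisfies $G\le\eps$.
\end{theorem}

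\smartparagraph{Overview of analysis.}
For random sequences $a=(a_s)_{0\le s<N}$ and $b=(b_s)_{0\le s<N}$, define
\[
\ip{a,b}_*=\frac1N\sum_s\E\ip{a_s,b_s},\qquad \norm a_*^2=\ip{a,a}_* .
\]
Let $h_s=\nabla f(y_s)$ and $V=MG+\sigma^2$. Then $g=h+\xi$, $\norm h_*^2=G$ and $\norm\xi_*^2\le V$. We measure descent along a perturbed iterate~\cite{mania} that applies each gradient immediately. The lemma below bounds both sources of drift, using the separation of signal and noise from~\cite{ef}.

\begin{lemma}\label{lem:shift}
Let $J$ be a set of $w$ positive integers, called lags. If $u_s=\sum_{j\in J_s}g_{s-j}$ for deterministic sets $J_s\subseteq J\cap\{1,\dots,s\}$, then $\norm u_*\le w\sqrt G+\sqrt{wV}$.
\end{lemma}

\begin{proof}
For $j\in J$, let $(S_ja)_s$ be $a_{s-j}$ if $j\in J_s$, and $0$ otherwise. Shifting a sequence and erasing entries cannot increase its norm. In $u=\sum_jS_jh+\sum_jS_j\xi$, the first sum therefore has norm at most $w\sqrt G$. The terms of the second sum are orthogonal, because $\E\ip{\xi_r,\xi_{r'}}=0$ for $r\ne r'$. So its norm is at most $\sqrt{wV}$.
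\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\alpha=\eta\gamma/n$ and $z_s=x_0-\alpha\sum_{r<s}g_r$. By smoothness,
\[
f(z_{s+1})\le f(z_s)-\alpha\ip{\nabla f(z_s),g_s}+\tfrac12L\alpha^2\norm{g_s}^2 .
\]
Both $z_s$ and $h_s$ are determined by $\mathcal F_s$, so taking expectations and summing gives
\begin{equation}\label{eq:descent}
\ip{\nabla f(z),h}_*\le\frac F{\alpha N}+\frac{L\alpha}2(G+V).
\end{equation}

Let $s$ correspond to $(t,k,i)$. Then $z_s=x_t-\alpha u_s$, where $u_s$ is the sum of those $g_r$ with $r<s$ that are not yet included in $x_t$. They come from rounds $t-\tau,\dots,t$, so their lags lie in $\{1,\dots,w\}$ with $w=(\tau+1)nK$. Also $y_s=x_t-\gamma v_s$, where $v_s=g_{s-n}+\dots+g_{s-kn}$ uses only the $\kappa$ lags $n,2n,\dots,\kappa n$. Thus $y-z=\alpha u-\gamma v$, and Cauchy--Schwarz, smoothness and Lemma~\ref{lem:shift} give
\begin{equation}\label{eq:drift}
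\ip{h-\nabla f(z),h}_*\le L\norm{y-z}_*\sqrt G
\le L\alpha\bigl(wG+\sqrt{wGV}\bigr)+L\gamma\bigl(\kappa G+\sqrt{\kappa GV}\bigr).
\end{equation}
Add \eqref{eq:descent} and \eqref{eq:drift}, and use $\sqrt{wGV}\le(wG+V)/2$ and $w\ge1$. For all $\gamma,\eta>0$ we obtain
\begin{equation}\label{eq:master}
G\le\frac F{\alpha N}+L\alpha(2wG+V)+L\gamma\bigl(\kappa G+\sqrt{\kappa GV}\bigr).
\end{equation}

The stated step-size has $F/(\alpha N)=\eps/2$, $L\alpha=\delta/(2n\eps)$ and $L\gamma=\delta/(2\eta\eps)$. Since $\sqrt V\le\sqrt{MG}+\sigma$, inequality~\eqref{eq:master} yields
\[
G\le\frac\eps2+\frac{\eps_1^2+\eps_2G+\eps_3^{3/2}\sqrt G}{2\eps}.
\]
If $G>\eps$, then $\eps_1,\eps_3\le G$, so the numerator is at most $(\eps_1+\eps_2+\eps_3)G=\eps G$. This gives $G\le(\eps+G)/2<G$, a contradiction.
\end{proof}

\subsection{Recovering the REFL Bound}

It remains to compare $\eps$ with the expression $P$ in~\eqref{eq:refl}. Write
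\[
D=\Bigl(\frac{LF\sigma\sqrt{K-1}}{KT}\Bigr)^{2/3}.
\]

\begin{corollary}\label{cor:refl}
In the setting of Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}
\item[(a)] If $\eta=1$, then $G\le27P$ whenever $T\ge4n^3KLF/\sigma^2$, or $K=1$, or $n\le\tau^2$.
\item[(b)] If $\eta=1$, then $G\le24P+3D$ and $G\le27n^{1/6}P$ for all parameters.
\item[(c)] If $\eta\ge n^{1/4}$, then $G\le27P$ for all parameters.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $P=\eps_1/2+\delta H/4$, and $H$ is at least each of $\sqrt n\,\tau K$, $\sqrt{KM}$ and $K+M/n$. For $\eta\ge1$ this gives $\eps_2\le6\delta H$, and so $\eps_1+\eps_2\le24P$. Moreover,
\[
\eps_3^3=\eps_1^2\,\frac{\delta n\kappa}{\eta^2}
\le\eps_1^2\,\delta H\,\frac{\sqrt n}{\tau\eta^2}
\le(3P)^3\,\frac{\sqrt n}{\tau\eta^2}.
\]
This proves (c), the second bound in (b), and the case $n\le\tau^2$ of (a). For $\eta=1$ we have $\eps_3=4^{2/3}D\le3D$, which proves the first bound in (b) and the case $K=1$. Finally, $T\ge4n^3KLF/\sigma^2$ is equivalent to $\delta nK\le\eps_1$, and then $\eps_3\le\eps_1\le2P$.
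\end{proof}

\smartparagraph{Significance of results.}
Part (a) gives the conclusion drawn in~\cite{refl}: the leading term is $\sigma\sqrt{LF/(nKT)}$, whatever the delay. Theorem~\ref{thm:main} also shows that staleness itself costs only $\cO(LF\tau/T)$, whereas $P$ charges $LF\tau\sqrt n/T$ or more.

Several steps of the error-feedback argument have disappeared. There is no error recurrence. There is no second-moment lemma for a round, because $z$ moves by one gradient at a time. Delay and local drift, which~\cite{ef} treats in separate sections, are two instances of Lemma~\ref{lem:shift}. No intermediate inequality restricts the step-size, so no tuning lemma is needed.

\section{Evaluation of the Bound}\label{sec:eval}

Corollary~\ref{cor:refl} leaves two questions about plain averaging:
\begin{itemize}
\item Could another proof give $G=\cO(P)$ with an absolute constant for all parameters?
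\item Is there a regime in which the REFL bound is true but Theorem~\ref{thm:main} misses it?
\end{itemize}
Apart from a trivial case, one example answers both in the negative.

\begin{proposition}\label{prop:lower}
Let $\eta=1$, $f(x)=Lx^2/2$ on $\R$, and $x_0=\sqrt{2F/L}$. Let the noises be independent and uniform on $\{-\sigma,\sigma\}$. If $D\ge LF/T$, then $G\ge\min\{D,LF\}/8$ for every $\gamma\ge0$.
\end{proposition}

\begin{proof}
Put $a=L\gamma$ and $a_0=LF/(DKT)$, so that $a_0K\le1$.

Suppose that $a\le a_0$, and let $j=tK+k$. The mean $\E y^i_{t,k}$ equals $x_0$ minus a non-negative combination of means with smaller $j$, of total weight at most $aj$. By induction, it lies in $[x_0/2,x_0]$ as long as $a_0j\le1/2$. This covers a fraction at least $\min\{1,D/(2LF)\}$ of the indices. Each of them has $\E|f'(y^i_{t,k})|^2\ge L^2x_0^2/4=LF/2$. Hence $G\ge\min\{LF/2,D/4\}$.

Suppose that $a>a_0$. We have $y^i_{t,k}=(1-a)^kx_t-\gamma\sum_{j<k}(1-a)^j\xi^i_{t,k-1-j}$, and so
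\[
\E|f'(y^i_{t,k})|^2\ge\sigma^2Q_k,\qquad Q_k=\sum_{j<k}a^2(1-a)^{2j}.
\]
We claim that $Q_k\ge a_0^2k/4$ for $1\le k<K$. If $a\ge1$, the first term suffices. If $a<1$, then Cauchy--Schwarz and $a_0k\le1$ give
\[
kQ_k\ge\bigl(1-(1-a)^k\bigr)^2\ge\bigl(1-e^{-a_0k}\bigr)^2\ge(a_0k/2)^2 .
\]
Averaging over $k$ yields $G\ge\sigma^2a_0^2(K-1)/8=D/8$.
\end{proof}

\smartparagraph{The constant must depend on $n$:}
Take $L=F=\sigma=\tau=1$, $K=2$, $M=0$ and $T=n^2$ with $n\ge2$. Then $D=(2n^2)^{-2/3}$ lies in $[1/T,1]$, and $P=(1+2^{-1/2})n^{-3/2}$. Proposition~\ref{prop:lower} gives
\[
G\ge n^{1/6}P/22\qquad\text{for every step-size.}
\]
The function, the starting point and the noise law do not depend on $n$. So the uniform reading of the REFL bound is false, and the factor $n^{1/6}$ in Corollary~\ref{cor:refl}(b) has the best possible order.

The discrepancy comes from Lemma~3 of~\cite{refl}. For $f\equiv0$, that lemma bounds $\frac1n\sum_{t,i,k}\E\norm{z_{tnK}-y^i_{t,k}}^2$ by $\gamma^2T\tau K^2\sigma^2/n$. With noise $\pm\sigma$, the participants' own local steps already contribute $\gamma^2TK(K-1)\sigma^2/2$, which is larger when $K\ge2$ and $n>4\tau$. The noise in a local iterate has not yet been averaged over participants.

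\smartparagraph{No valid regime is missed:}
Fix all parameters, with $\eta=1$. Suppose that, for some $C\ge1$, every instance admits a step-size with $G\le CP$. If $D<LF/T$, then $D\le P$ because $H\ge K$. Otherwise Proposition~\ref{prop:lower} applies. In both cases $\min\{D,LF\}\le8CP$.

If $D\le8CP$, then Corollary~\ref{cor:refl}(b) gives $G\le48CP$. If $LF\le8CP$, the bound is trivial, since $\gamma=0$ already gives $G=\norm{\nabla f(x_0)}^2\le2LF\le16CP$. Thus we obtain the REFL bound, up to an absolute factor, for exactly those parameters for which it holds.

\section{Discussion}\label{sec:discussion}

\smartparagraph{Variable delays:}
It is remarked in~\cite{refl} that the delay may vary below $\tau$. Suppose that each participant's update in each round has its own delay in $\{0,\dots,\tau\}$, fixed in advance, and is added with weight $\eta/n$ on arrival. Only the sets $J_s$ that define $u$ change, so Theorem~\ref{thm:main} and Corollary~\ref{cor:refl} hold with the same proofs. Random delays that are independent of the data samples are covered by conditioning on them.

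\smartparagraph{Reading the noise assumption:}
The conditional expectations in~\cite{refl} display only the current iterate. We condition on the history, as is valid when each gradient uses a fresh independent sample. Lemma~2 of~\cite{refl} also needs uncorrelated noises: if all participants received the same noise, averaging would not reduce the variance.

\smartparagraph{Reading the smoothness assumption:}
In~\cite{refl}, $L$-smoothness is spelled out by the quadratic upper bound alone. That bound by itself gives no rate in the presence of delay. To see this, let $n=K=\tau=\eta=1$, fix $0<\gamma\le1$, and take the even function with
\[
f'(x)=\max\{-2x/\gamma,\;-2,\;x-(5+\gamma)/2\}\qquad(x\ge0).
\]
All slopes of $f'$ are at most $1$, so the upper bound holds with $L=1$. The starting point $x_0=0$ gives $F=3$. Let the noise vanish except at $0$, where it is $-1$ or $2$ with probabilities $2/3$ and $1/3$. With probability $2/9$ the iterates are $0,0,\gamma,-\gamma,\gamma,-\gamma,\dots$, and so $G\ge\frac89(1-2/T)$. For $\gamma>1$, the quadratic of Proposition~\ref{prop:lower} with $L=1$ has $G\ge\sigma^2(1-2/T)$, because each $x_t$ with $t\ge2$ contains the fresh term $-\gamma\xi_{t-2}$. Smoothness must therefore have its usual meaning of a Lipschitz gradient.

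\section{Related Work}

\smartparagraph{Perturbed iterates:}
The auxiliary sequence $z$ is the device of Mania et al.~\cite{mania}, who also apply Cauchy--Schwarz to the perturbation of a single step. Numbering all gradients in one sequence is standard in asynchronous optimization~\cite{mania,leblond,critical}, and is used for local methods in~\cite{birch,fradin}. The split of the drift into signal and noise is taken from~\cite{ef}. Our last step uses the observation that additive noise acts like relative noise of size $\sigma^2/\eps$ until accuracy $\eps$ is reached, which underlies the critical batch size of~\cite{critical}. What we add is the arrangement: estimating only in the norm of the whole run, so that one shift lemma leads to the unrestricted inequality~\eqref{eq:master}.

\smartparagraph{Local steps:}
Without delay, a term of the order of $D$ appears in the upper bound of Koloskova et al.~\cite{koloskova}. That a server step-size can suppress it is known from~\cite{scaffold,fradin}. Woodworth et al.~\cite{woodworth} and Glasgow et al.~\cite{glasgow} prove related lower bounds on the function value for convex objectives, and our split into small and large step-sizes follows theirs. Proposition~\ref{prop:lower} is easier because $G$ is measured at the local iterates. It makes no claim about the server model.

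\smartparagraph{Stale updates in FL:}
Buffered asynchronous aggregation is analyzed in~\cite{fedbuff,toghani}, which allow heterogeneous data. LOSCAR-SGD~\cite{loscar} combines local steps with delayed sparse averaging, assuming a bounded second moment of the gradients. Like the theorem of~\cite{refl}, our result covers neither heterogeneous data nor REFL's rule for weighting stale updates.

\section{Conclusion}

The convergence of Stale Synchronous FedAvg follows from one telescoping sum and one bound on shifted sequences. This argument recovers the REFL bound wherever it is true and non-trivial, and it handles variable delays without change. The one correction that the bound requires is caused by local steps, so its message about staleness stands.

\begin{thebibliography}{99}

\bibitem{refl} A.~M. Abdelmoniem, A.~N. Sahu, M.~Canini, and S.~A. Fahmy. REFL: Resource-Efficient Federated Learning. In \emph{EuroSys}, 2023. arXiv:2111.01108.

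\bibitem{fradin} A.~Fradin, P.~Richt\'arik, and A.~Tyurin. Local SGD and Federated Averaging Through the Lens of Time Complexity. arXiv:2509.23207, 2025.

\bibitem{glasgow} M.~Glasgow, H.~Yuan, and T.~Ma. Sharp Bounds for Federated Averaging (Local SGD) and Continuous Perspective. In \emph{AISTATS}, 2022.

\bibitem{scaffold} S.~P. Karimireddy, S.~Kale, M.~Mohri, S.~Reddi, S.~U. Stich, and A.~T. Suresh. SCAFFOLD: Stochastic Controlled Averaging for Federated Learning. In \emph{ICML}, 2020.

\bibitem{koloskova} A.~Koloskova, N.~Loizou, S.~Boreiri, M.~Jaggi, and S.~U. Stich. A Unified Theory of Decentralized SGD with Changing Topology and Local Updates. In \emph{ICML}, 2020.

\bibitem{leblond} R.~Leblond, F.~Pedregosa, and S.~Lacoste-Julien. Improved Asynchronous Parallel Optimization Analysis for Stochastic Incremental Methods. \emph{Journal of Machine Learning Research} 19, 2018.

\bibitem{mania} H.~Mania, X.~Pan, D.~Papailiopoulos, B.~Recht, K.~Ramchandran, and M.~I. Jordan. Perturbed Iterate Analysis for Asynchronous Stochastic Optimization. \emph{SIAM Journal on Optimization} 27(4), 2017.

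\bibitem{loscar} Y.~Maziane, A.~Mahran, A.~Maranjyan, and P.~Richt\'arik. LOSCAR-SGD: Local SGD with Communication-Computation Overlap and Delay-Corrected Sparse Model Averaging. arXiv:2605.20866, 2026.

\bibitem{fedavg} H.~B. McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas. Communication-Efficient Learning of Deep Networks from Decentralized Data. In \emph{AISTATS}, 2017.

\bibitem{fedbuff} J.~Nguyen, K.~Malik, H.~Zhan, A.~Yousefpour, M.~Rabbat, M.~Malek, and D.~Huba. Federated Learning with Buffered Asynchronous Aggregation. In \emph{AISTATS}, 2022.

\bibitem{ef} S.~U. Stich and S.~P. Karimireddy. The Error-Feedback Framework: Better Rates for SGD with Delayed Gradients and Compressed Updates. \emph{Journal of Machine Learning Research} 21, 2020.

\bibitem{critical} S.~U. Stich, A.~Mohtashami, and M.~Jaggi. Critical Parameters for Scalable Distributed Learning with Large Batches and Asynchronous Updates. In \emph{AISTATS}, 2021.

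\bibitem{toghani} M.~T. Toghani and C.~A. Uribe. Unbounded Gradients in Federated Learning with Buffered Asynchronous Aggregation. arXiv:2210.01161, 2022.

\bibitem{birch} A.~Tyurin and D.~Sivtsov. Birch SGD: A Tree Graph Framework for Local and Asynchronous SGD Methods. In \emph{ICLR}, 2026. arXiv:2505.09218.

\bibitem{woodworth} B.~Woodworth, K.~K. Patel, S.~U. Stich, Z.~Dai, B.~Bullins, H.~B. McMahan, O.~Shamir, and N.~Srebro. Is Local SGD Better than Minibatch SGD? In \emph{ICML}, 2020.

\end{thebibliography}

\end{document}
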